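\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\diag}{diag}

\title{Two Random Gradients Decode Every Fixed Rank-One Target:\protect\\
Exact Recovery on Arbitrary Masks and One-Query Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

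\begin{document}
\maketitle

\begin{abstract}
In masked rank-one least squares with unrestricted signs, one gradient can
leave exponentially many candidates. We prove that two exact gradients at
random points suffice to compute the observed target in $O(V^3)$ field
operations, where $V$ counts rows and columns. This holds for every known
weighted mask and every target fixed before sampling, including targets with
zeros. If query coordinates are drawn independently and uniformly from $N$
values, the failure probability is at most $V(V+1)/(2N)$. The decoder passes
coordinate ratios between two linear systems in reciprocal unknowns, and a
duality inequality prevents it from stalling. The method extends to rank $r$
on block masks with invertible $r\times r$ factors. For a known matrix
multiplied on both sides by unknown invertible elements of given matrix
algebras, it gives recovery in polynomially many field operations, with a
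query count within a logarithmic factor of the nonadaptive optimum. In
contrast, deciding feasibility of one gradient and one loss value at the
uniform query is strongly NP-hard. Under the Shub--Smale $\tau$-conjecture,
decoding one generic gradient and loss with field operations and zero tests
takes exponentially many steps on six-cycle flowers.
\end{abstract}

\section{Introduction}

The gradient of a masked rank-one least-squares objective contains one number
per row and column, roughly as many as the target has free parameters. How
many gradients does it take to compute the target efficiently? Lou, Tian and
Liu \cite{ltl} showed that one gradient can leave exponentially many signed
candidates. They also showed that the loss value almost surely singles out a
fixed target, provided the mask is built from cycles and theta blocks and the
target is nonzero on cycle edges. Their decoder enumerates candidates, at a
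cost that can be exponential in the number of cycles. We show that a second
gradient removes the enumeration, along with both restrictions.

The contrast already appears on the flower of $\nu$ six-cycles sharing one
row. There one gradient can leave $3^\nu$ candidates, and the loss identifies
the right one \cite[Corollary~3.1]{ltl}. Under the $\tau$-conjecture, we show
that computing this candidate by field operations and zero tests takes
$2^{\Omega(\nu)}$ steps. With two gradients and no loss, the same model needs
only $O(\nu^3)$ steps.

The difficulty is that the two halves of a gradient become linear in
different coordinates. For a target $(a_ib_j)$, the row equations are linear
in $(1/a,b)$ and the column equations are linear in $(a,1/b)$. Either system
can be underdetermined, and a general linear relation does not survive taking
reciprocals. A ratio of two coordinates does survive. We must therefore prove
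that, on every connected mask and at every stage, one of the systems forces a
new ratio.

\paragraph{Decoding and explicit certificates.}
Theorem~\ref{thm:main} gives the two-query decoder. Its exceptional queries
lie on a hypersurface of quadratic degree, so $O(\log V)$ random bits per
coordinate suffice. For one query with the loss, a hypersurface containing
all ambiguous queries can require exponential degree
\cite[Proposition~5.6]{ltl}. Proposition~\ref{prop:block} treats higher rank
on block masks with invertible factors. Theorem~\ref{thm:algebra} replaces
the diagonal scalings by arbitrary unital matrix algebras, losing a
logarithmic factor in the number of queries.

\paragraph{The cost of a single query.}
Weak NP-hardness at the uniform query is proved in
\cite[Theorem~4.9]{ltl}, where strong NP-hardness is left open.
Theorem~\ref{thm:np} establishes it for general masks. That paper also asks
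about complexity under random queries. Theorem~\ref{thm:tau} gives a
conditional exponential lower bound for generic queries and targets, in the
arithmetic model that our decoder uses. It is not a lower bound on bit
complexity.

\paragraph{Relation to calibration and matrix recovery.}
Linearizing by reciprocal gains is an idea from blind calibration, used by
Balzano and Nowak \cite{balzano} and analyzed for random sensing matrices by
Ling and Strohmer \cite{ling}. Li, Lee and Bresler \cite{llb} determined the
number of snapshots for a generic subspace, and found that two suffice when
it has at most half the ambient dimension. These works solve one linear
system. Our contribution is to couple two systems and to prove that the
coupling succeeds for every matrix.

Recovery from matrix--vector products has been studied for specific
structures \cite{halikias}, known sparsity patterns \cite{musco} and general
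finite families \cite{amsel}. Treating the observed entries as free unknowns
requires at least $|E|/V$ queries by a dimension count, where $E$ is the set
of observed positions. Our proof uses a classical property of matrices of
maximal rank in a linear space \cite{flanders}; Ivanyos, Karpinski and Saxena
\cite{iks} use related arguments with generated algebras. The generic-path
argument behind our arithmetic lower bound follows Shub and Smale
\cite{shubsmale}.

Section~\ref{sec:model} states the model and results.
Section~\ref{sec:decoder} gives the decoder, and Section~\ref{sec:proof}
proves that it succeeds. Sections~\ref{sec:beyond} and~\ref{sec:barriers}
contain the extensions and the one-query barriers.

\section{Observation model and main results}\label{sec:model}

A \emph{weighted mask} is a known matrix $W\in\R^{m\times n}$. Its support
$E$ is the edge set of a bipartite graph on the $V=m+n$ rows and columns. The
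masks of \cite{ltl} have entries in $\{0,1\}$.

\begin{definition}
A \emph{target} is an array $B=(a_ib_j)_{ij\in E}$ with $a\in\R^m$ and
$b\in\R^n$. To decode is to compute this array. A vertex is \emph{active} if
it meets a nonzero entry of $B$.
\end{definition}

A query is a pair $(u,v)\in\R^m\times\R^n$, and the loss is
\[
 f_B(u,v)=\frac12\sum_{ij\in E}W_{ij}(u_iv_j-B_{ij})^2 .
\]
Put $H=\diag(a)W\diag(b)$. After subtracting terms that depend only on $W$
and the query, the \emph{gradient reply} $\nabla f_B(u,v)$ is equivalent to
\begin{equation}\label{eq:reply}
 \rho=Hv,\qquad \gamma=H^Tu .
\end{equation}
The \emph{complete reply} also contains $f_B(u,v)$. Given \eqref{eq:reply},
this number is equivalent to the energy $\cN=\sum_{ij\in E}W_{ij}B_{ij}^2$.
All replies are exact. Operation counts refer to $+,-,\times,\div$ and tests
for zero.

\begin{theorem}[Two gradients on every mask]\label{thm:main}
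There is a deterministic algorithm that reads $W$, two queries and their
gradient replies, uses $O(V^3)$ operations, and has the following property.
For every $W$ and every target $B$, there is a nonzero polynomial $\Pi$ in the
two queries, of degree at most $V(V+1)/2$, such that whenever $\Pi\ne0$:
\begin{enumerate}
\item the algorithm returns $B$;
\item if $W$, $B$ and the queries are rational, its bit cost is polynomial in
their total bit length;
\item if every nonisolated vertex is active, no other target gives these two
replies.
\end{enumerate}
In particular, each fixed target is recovered almost surely under any
absolutely continuous law on pairs of queries. If the query coordinates are
independent and uniform on sets of $N$ values, the failure probability is at
most $V(V+1)/(2N)$.
\end{theorem}

\begin{remark}[Order of quantifiers]
As in \cite{ltl}, the target is fixed before the queries are drawn, and $\Pi$
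depends on it. The algorithm does not use $\Pi$. The queries may be positive
and of norm at most one; the reciprocal grid of \cite{ltl} is a special case.
When some nonisolated vertices are inactive, we assert recovery of the fixed
target but not that it is the only target with those replies.
\end{remark}

The matrix $H$ is obtained from $W$ by multiplying by elements of two
diagonal algebras. More generally, let $\cA_1\subseteq\R^{m\times m}$ and
$\cA_2\subseteq\R^{n\times n}$ be algebras containing the identity, given by
bases. For $W\ne0$ put
\[
 \mathcal F=\{A_1WA_2: A_i\in\cA_i\text{ invertible}\},\qquad
 \cT=\cA_1W+W\cA_2,\qquad d=\dim\cT .
\]
A query to $H\in\mathcal F$ returns \eqref{eq:reply}. Let $k_0$ be the least
$k$ for which some $k$ queries make the linear map
$T\mapsto(Tv^\ell,T^Tu^\ell)_{\ell\le k}$ injective on $\cT$.

\begin{theorem}[Arbitrary matrix algebras]\label{thm:algebra}
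Any fewer than $k_0$ queries chosen in advance leave infinitely many
candidates in $\mathcal F$ for almost every $(A_1,A_2)$. Conversely, a
randomized algorithm recovers each fixed $H\in\mathcal F$ almost surely from
$4k_0(\lfloor\log_2d\rfloor+1)$ independent standard Gaussian queries, in
$V^{O(1)}$ operations.
\end{theorem}

Examples include circulant, triangular Toeplitz and block-diagonal algebras,
in any combination. The last two theorems concern one complete reply on a
$0/1$ mask.

\begin{theorem}[Strong hardness at the uniform query]\label{thm:np}
At the query $u_i=1/m$, $v_j=1/n$, it is strongly NP-hard to decide whether
some target gives a prescribed rational complete reply. This holds on
connected $0/1$ masks, with or without the restriction
$\norm a,\norm b\le1$. If a polynomial-time algorithm returns the target
whenever exactly one exists, even with input numbers written in unary, then
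$\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

An \emph{arithmetic decoder} of cost $L$ is a computation tree of depth $L$
that starts from the constant $1$, the query and the reply, performs field
operations, and branches on zero tests. For $F\in\mathbb Z[T]$, let $\tau(F)$
be the least number of additions, subtractions and multiplications that
compute $F$ from $1$ and $T$. The \emph{$\tau$-conjecture} \cite{shubsmale}
asserts that, for an absolute constant $c$, every nonzero $F$ has at most
$(1+\tau(F))^c$ integer roots.

\begin{theorem}[Generic one-query barrier]\label{thm:tau}
Suppose an arithmetic decoder of cost $L$ on the flower of $\nu$ six-cycles
returns $B$ from one complete reply, for a set of $(a,b,u,v)$ of positive
Lebesgue measure. Then some nonzero $F\in\mathbb Z[T]$ with
$\tau(F)=O(\nu(L+\nu))$ has at least $2^{\nu-1}$ distinct integer roots. The
$\tau$-conjecture therefore implies $L\ge2^{\Omega(\nu)}$.
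\end{theorem}

\section{Exact decoding by ratio exchange}\label{sec:decoder}

\subsection{Two reciprocal linear systems}

Suppose for now that the mask is connected and all factors are nonzero. Index
vectors in $\R^V$ by the vertices, and put
\[
 x_i=1/a_i\ \text{ on rows},\qquad x_j=b_j\ \text{ on columns},\qquad
 y_p=1/x_p\ \text{ on all vertices}.
\]
Then $B_{ij}=x_j/x_i$. By \eqref{eq:reply}, the vectors $\xi=x$ and $\eta=y$
solve
\begin{align}
 \xi_i\rho_i^\ell&=\sum_jW_{ij}\xi_jv_j^\ell
   &&(\text{all rows }i,\ \ell=1,2),\label{eq:row}\\
 \eta_j\gamma_j^\ell&=\sum_iW_{ij}\eta_iu_i^\ell
   &&(\text{all columns }j,\ \ell=1,2).\label{eq:col}
\end{align}
Both systems are linear with known coefficients. If every solution of the
first has $\xi_p=\lambda\xi_q$, then $y_q=\lambda y_p$, and we may add this
equation to the second. The same applies in the other direction.

\medskip\noindent
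\textbf{Algorithm 1: Ratio exchange.}
Input: $W$, two queries and their gradient replies.
\begin{enumerate}
\item Delete each row with $\rho_i^1=0$ and each column with $\gamma_j^1=0$.
Output zero on their edges. Apply the remaining steps to each connected
component of what is left.
\item Compute the solution spaces $X$ of \eqref{eq:row} and $Y$ of
\eqref{eq:col}. Let $\cP$ be the partition of the vertices into singletons.
\item Look for vertices $p,q$ in different classes of $\cP$ and a number
$\lambda\ne0$ such that $\xi_p=\lambda\xi_q$ on all of $X$, or
$\eta_q=\lambda\eta_p$ on all of $Y$. If they exist, impose the first equation
on $X$ and the second on $Y$, merge the two classes, and repeat this step.
\item If one class remains and $X$ contains a nonzero $\xi$, output
$\xi_j/\xi_i$ on each edge $ij$. Otherwise report failure.
\end{enumerate}

\subsection{Soundness and cost}

\begin{proposition}[Checked decoding]\label{prop:sound}
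Algorithm~1 uses $O(V^3)$ operations. Suppose that Step~1 keeps exactly the
active vertices of a target $B$ giving the replies. Then each equation imposed
in Step~3 has $\lambda=x_p/x_q$, and any output equals $B$. For rational $W$,
$B$ and queries, the bit cost is then polynomial in their total length.
\end{proposition}

\begin{proof}
Active vertices have nonzero factors, and edges at inactive vertices are zero.
Hence \eqref{eq:row} and \eqref{eq:col} hold on each remaining component. If
$x\in X$ and $y\in Y$, either relation in Step~3 forces $\lambda=x_p/x_q$, so
both memberships persist. When one class remains, the imposed relations
connect all vertices. Thus $X=\R x$, and the output is $B$.

The initial eliminations cost $O(V^3)$. Store each space by a basis matrix
whose rows, indexed by vertices, include an identity matrix. Imposing one
equation takes one pivot, costs $O(V^2)$, and preserves this form. To find
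$p,q$, scale each nonzero row to have first nonzero entry one, and group
equal rows by refining the groups one column at a time. Each comparison
either places a row for the current column or separates two rows permanently.
This also costs $O(V^2)$, and there are fewer than $V$ merges.

Finally, $x_p/x_q$ is an alternating product of entries of $B$ along a path.
The current spaces are therefore defined by rational systems of polynomial
bit length. By Cramer's rule, their stored bases have polynomial bit length
at every stage.
\end{proof}

\section{Fixed-target global recovery}\label{sec:proof}

It remains to show that Step~3 reaches a single class. We compute the generic
dimension of each linear system after any sequence of merges. Duality then
shows that one system always forces another merge.

\subsection{A maximal-rank lemma}

For an algebra $\cA$ of $V\times V$ matrices and a subspace
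$\Lambda\subseteq\R^V$, let $\cA\Lambda$ be the span of all $s\zeta$ with
$s\in\cA$ and $\zeta\in\Lambda$. All algebras contain the identity.

\begin{lemma}\label{lem:saturation}
For $w=(w^1,\ldots,w^k)\in\Lambda^k$ put
\[
 S(w)=\{s\in\cA: sw^\ell\in\Lambda\text{ for all }\ell\}.
\]
The tuples minimizing $\dim S(w)$ form a nonempty Zariski-open set. If $w$ is
such a tuple and $\cB$ is the algebra generated by $S(w)$, then
\[
 k(\dim\cB\Lambda-\dim\Lambda)\le\dim\cA-\dim S(w).
\]
\end{lemma}

\begin{proof}
The space $S(w)$ is the kernel of the map
$\varphi_w:\cA\to(\R^V/\Lambda)^k$, $s\mapsto sw$. This map depends linearly
on $w$, which gives the first assertion.

Let $\varphi_w$ have maximal rank, and choose $s_1,\ldots,s_e$ whose images
form a basis of its range. Take $s\in S(w)$ and $w'\in\Lambda^k$. Suppose that
$\varphi_{w'}(s)$ is outside this range. For small $\epsilon\ne0$, the $e$
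vectors $\varphi_{w+\epsilon w'}(s_i)$ and the vector
$\varphi_{w+\epsilon w'}(s)=\epsilon\varphi_{w'}(s)$ are then independent,
contradicting maximality.

Consequently $s\Lambda^k$ lies in $U=\cA w+\Lambda^k$. Since also
$s\cA w\subseteq\cA w$, the space $U$ is invariant under $S(w)$, and hence
under $\cB$. It contains $\Lambda^k$, so it contains $(\cB\Lambda)^k$. The
inequality follows from $\dim(U/\Lambda^k)=\dim\cA-\dim S(w)$.
\end{proof}

\subsection{A partition formula for the solution space}

For a partition $\cP$ of the coordinates, let $\cA_\cP$ be the algebra of
diagonal matrices that are constant on each class. Its dimension is the number
$|\cP|$ of classes. Write $\cP\preceq\cQ$ if $\cQ$ is equal to or coarser than
$\cP$. Let $S_\cP(w)$ be the space of Lemma~\ref{lem:saturation} for
$\cA_\cP$, and put
\[
 \delta(\cP)=\dim\cA_\cP\Lambda-\dim\Lambda,\qquad
 \sigma(\cP)=\min_{w\in\Lambda^k}\dim S_\cP(w).
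\]
The map $\varphi_w$ sends $\cA_\cQ$ into $(\cA_\cQ\Lambda/\Lambda)^k$.
Therefore
\begin{equation}\label{eq:lower}
 \dim S_\cQ(w)\ge|\cQ|-k\delta(\cQ)\qquad\text{for every }w.
\end{equation}

\begin{proposition}[Generic dimension]\label{prop:formula}
For every subspace $\Lambda$ and partition $\cP$,
\[
 \sigma(\cP)=\max_{\cQ\succeq\cP}\bigl(|\cQ|-k\delta(\cQ)\bigr).
\]
If $\cQ$ attains the maximum and $\dim S_\cP(w)=\sigma(\cP)$, then
$S_\cP(w)=S_\cQ(w)$.
\end{proposition}

\begin{proof}
For $\cQ\succeq\cP$ we have $S_\cQ(w)\subseteq S_\cP(w)$, so
\eqref{eq:lower} gives one inequality. For the other, choose $w$ that
minimizes the dimension for all partitions at once. This is possible because
there are finitely many partitions. Put $p$ and $q$ in the same class of
$\cQ$ when $s_p=s_q$ for every $s\in S_\cP(w)$. Then $\cQ\succeq\cP$ and
$S_\cQ(w)=S_\cP(w)$. A general element of this space takes distinct values on
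the classes of $\cQ$, so its powers span $\cA_\cQ$.
Lemma~\ref{lem:saturation}, with $\cA=\cB=\cA_\cQ$, gives
$\sigma(\cP)\le|\cQ|-k\delta(\cQ)$.

For the last assertion, \eqref{eq:lower} shows that the subspace $S_\cQ(w)$
has at least the dimension of $S_\cP(w)$.
\end{proof}

\subsection{Duality forces a new ratio}

Now let $W$ have connected support, and take $k=2$ and
\begin{equation}\label{eq:graph}
 \Lambda=\{(Wv,v):v\in\R^n\},\qquad
 \Lambda^\perp=\{(u,-W^Tu):u\in\R^m\}.
\end{equation}
Write $S^*_\cP,\delta^*,\sigma^*$ for the objects attached to $\Lambda^\perp$.

\begin{lemma}\label{lem:dual}
If $|\cP|\ge2$, then $\delta(\cP)+\delta^*(\cP)\ge|\cP|$.
\end{lemma}

\begin{proof}
Let $\pi_K$ be the coordinate projection onto a class $K$. Then
$\cA_\cP\Lambda=\bigoplus_K\pi_K\Lambda$, and likewise for $\Lambda^\perp$.
Inside $\R^K$, the orthogonal complement of $\pi_K\Lambda^\perp$ is
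$\Lambda\cap\R^K$. Since $\dim\Lambda+\dim\Lambda^\perp=\sum_K|K|$, we obtain
\[
 \delta(\cP)+\delta^*(\cP)
 =\sum_{K\in\cP}\bigl(\dim\pi_K\Lambda-\dim(\Lambda\cap\R^K)\bigr).
\]
Each summand is nonnegative, and vanishes only if
$\pi_K\Lambda\subseteq\Lambda$. Applied to the vectors $(We_j,e_j)$, that
inclusion gives $\mathbf 1_K(i)W_{ij}=\mathbf 1_K(j)W_{ij}$ for all $i,j$. It
would follow that no edge leaves $K$, contrary to connectedness.
\end{proof}

The summand is the connectivity function of the matroid represented by
$\Lambda$, which is invariant under duality \cite{oxley}.

\begin{lemma}[A chain of forced merges]\label{lem:chain}
There is a strictly increasing chain $\cP_0\prec\cdots\prec\cP_h$, from the
singleton partition to the partition with one class, such that each $t<h$
satisfies
\begin{equation}\label{eq:step}
 \sigma(\cP_t)=|\cP_{t+1}|-2\delta(\cP_{t+1})
 \quad\text{or}\quad
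 \sigma^*(\cP_t)=|\cP_{t+1}|-2\delta^*(\cP_{t+1}).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $|\cP_t|\ge2$. By Lemma~\ref{lem:dual}, one of $\delta(\cP_t)$ and
$\delta^*(\cP_t)$ is at least $|\cP_t|/2$; say the first. Then
$|\cP_t|-2\delta(\cP_t)\le0$. On the other hand $\sigma(\cP_t)\ge1$, because
the identity is always a solution. The maximum in
Proposition~\ref{prop:formula} is thus attained at a strictly coarser
partition, which we take as $\cP_{t+1}$.
\end{proof}

\subsection{A certificate of quadratic degree}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At an active vertex, $\rho_i^1$ or $\gamma_j^1$ is a nonzero linear form in
the first query. At an inactive vertex it is identically zero. Include the at
most $V$ nonzero forms as factors of $\Pi$. Off their zeros, Step~1 keeps
exactly the active vertices.

Fix a remaining component, with $V'$ vertices, and restrict $W$ to it. With
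$\circ$ denoting the entrywise product, put
\[
 w^\ell=\bigl(W(b\circ v^\ell),\,b\circ v^\ell\bigr)\in\Lambda,\qquad
 z^\ell=\bigl(a\circ u^\ell,\,-W^T(a\circ u^\ell)\bigr)\in\Lambda^\perp .
\]
The factors are nonzero, so $w$ and $z$ range over all of $\Lambda^2$ and
$(\Lambda^\perp)^2$ as the queries vary. For diagonal $s$, substituting
$\xi=sx$ turns \eqref{eq:row} into $sw^\ell\in\Lambda$. Substituting $\eta=sy$
turns \eqref{eq:col} into $sz^\ell\in\Lambda^\perp$. By
Proposition~\ref{prop:sound}, a merge imposes $s_p=s_q$ in both systems.
Throughout Step~3 we therefore have
\[
 X=S_\cP(w)\,x,\qquad Y=S^*_\cP(z)\,y.
\]

Take the chain of Lemma~\ref{lem:chain}. For a step of the first type in
\eqref{eq:step}, choose a minor of $\varphi_w$ on $\cA_{\cP_t}$, of size
$|\cP_t|-\sigma(\cP_t)$, that is not identically zero. Include it as a factor
of $\Pi$. Its degree in the queries is at most $|\cP_t|-1$. Where it is
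nonzero, Proposition~\ref{prop:formula} gives
$S_{\cP_t}(w)=S_{\cP_{t+1}}(w)$. Treat steps of the second type in the same
way, using $z$. The numbers $|\cP_t|$ are distinct, so these minors have total
degree at most $\binom{V'}2$. Summing over components gives
$\deg\Pi\le V+\binom V2=V(V+1)/2$.

Suppose $\Pi\ne0$, and let $\cP$ be the partition at which Step~3 stops. We
show by induction that $\cP_t\preceq\cP$ for all $t$. This is clear for $t=0$.
If it holds for $t$ and the next step is of the first type, then
\[
 S_\cP(w)\subseteq S_{\cP_t}(w)=S_{\cP_{t+1}}(w).
\]
For $p,q$ in one class of $\cP_{t+1}$, it follows that
$\xi_p=(x_p/x_q)\xi_q$ on $X$. Since Step~3 has stopped, $p$ and $q$ lie in
one class of $\cP$. A step of the second type is handled with $Y$. Hence $\cP$
has one class, and Proposition~\ref{prop:sound} gives assertions 1 and~2.

If every nonisolated vertex is active, then $\rho^1_i$ and $\gamma^1_j$ are
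nonzero at all such vertices. Any target with the same replies thus has the
same active set. Proposition~\ref{prop:sound}, applied to that target, shows
that it equals the output $B$. Finally, the zero set of $\Pi$ has measure
zero, and its probability on a product of $N$-element sets is at most
$(\deg\Pi)/N$ \cite{schwartz}.
\end{proof}

\begin{remark}[Symmetric objectives]
Each factor of $\Pi$ involves only the $u^\ell$ or only the $v^\ell$. When
$m=n$, it therefore stays nonzero on setting $v^\ell=u^\ell$. Thus two random
gradients also decode the objective $\sum_{ij}W_{ij}(u_iu_j-a_ia_j)^2$ for
every symmetric $W$ and every fixed $a$.
\end{remark}

\section{Recovery beyond scalar factors}\label{sec:beyond}

\subsection{Higher rank on block masks}

Let $a_i,b_j$ be invertible $r\times r$ matrices, and put $B_{ij}=a_ib_j^T$.
These are blocks of an $mr\times nr$ matrix of rank $r$. Queries consist of
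$r\times r$ matrices $u_i,v_j$, and the loss is
$\frac12\sum_{ij}W_{ij}\norm{u_iv_j^T-B_{ij}}_F^2$.

\begin{proposition}[Block targets]\label{prop:block}
For every $W$ and every fixed block target with invertible factors, two
gradient replies yield $(B_{ij})_{ij\in E}$ in $(Vr)^{O(1)}$ operations,
almost surely under any absolutely continuous law on pairs of queries.
\end{proposition}

\begin{proof}
We may assume that the mask is connected. The replies give
$\rho_i=\sum_jW_{ij}B_{ij}v_j$ and $\gamma_j=\sum_iW_{ij}B_{ij}^Tu_i$. Put
$x_i=a_i^{-1}$, $x_j=b_j^T$ and $y_p=(x_p^T)^{-1}$. These matrices solve
\eqref{eq:row} and \eqref{eq:col}, with products taken in the written order.
Run Steps~2 and~3 with the paired relations $\xi_p=\xi_q\lambda$ and
$\eta_q=\eta_p\lambda^T$. Finding such a matrix $\lambda$ is a linear problem,
and any solution equals $x_q^{-1}x_p$.

Let $M_r=\R^{r\times r}$. Substituting $\xi_p=s_px_p$ turns $X$ into
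\[
 \widehat S_\cP(w)=\{s\in\cA_\cP\otimes M_r:
   sw^\ell\in\Lambda\otimes M_r,\ \ell=1,2\},
\]
where $w^\ell\in\Lambda\otimes M_r$ has column coordinates $b_j^Tv_j^\ell$.
For scalar multiples of the identity we have
$\widehat S_\cP(w\otimes I)=S_\cP(w)\otimes M_r$. Hence
$\dim\widehat S_\cP(w)\le r^2\sigma(\cP)$ for almost every block tuple $w$.
The count in \eqref{eq:lower} gives
$\dim\widehat S_\cQ(w)\ge r^2(|\cQ|-2\delta(\cQ))$ for every $w$.

At a step of the first type in \eqref{eq:step}, these bounds force
$\widehat S_{\cP_t}(w)=\widehat S_{\cP_{t+1}}(w)$ almost surely. The second
type is symmetric. The induction in the proof of Theorem~\ref{thm:main} now
reaches one class, so $X=\{(sx_p)_p:s\in M_r\}$. Choose $\xi\in X$ with one
coordinate equal to $I$, and output $B_{ij}=\xi_i^{-1}\xi_j$.
\end{proof}

\subsection{Arbitrary algebras}

In a general algebra, the subalgebra generated by a solution space can vary
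with the queries. We therefore use fresh queries in each round, and show that
each round halves the dimension that remains undetermined.

\begin{proof}[Proof of Theorem~\ref{thm:algebra}]
The differential of $(A_1,A_2)\mapsto A_1WA_2$ at an invertible pair has image
$A_1\cT A_2$, of dimension $d$. Its composite with fewer than $k_0$ queries
has rank below $d$, since invertible factors can be absorbed into the queries.
Almost every pair is a point where this composite has its maximal rank. By the
constant-rank theorem, the level set of the replies through such a point
contains a curve along which $A_1WA_2$ varies. This proves the lower bound.

For the algorithm, let $\cA=\cA_1\oplus\cA_2$ act on $\R^m\oplus\R^n$. Let
$\Lambda$ be as in \eqref{eq:graph}, and let $\Gamma=\{(Hv,v):v\in\R^n\}$.
Then $\Gamma=g\Lambda$ for $g=\diag(A_1,A_2^{-1})$. A query reveals
$w=(Hv,v)\in\Gamma$ and $z=(u,-H^Tu)\in\Gamma^\perp$. For a subalgebra
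$\cB\subseteq\cA$ put
\[
 \delta(\cB)=\dim\cB\Gamma-\dim\Gamma,\qquad
 \delta^*(\cB)=\dim\cB^T\Gamma^\perp-\dim\Gamma^\perp,
\]
and let $d(\cB)$ be the codimension of $\{s\in\cB:s\Gamma\subseteq\Gamma\}$ in
$\cB$. All three numbers are monotone in $\cB$.

For $s=\diag(s_1,s_2)$, put $T_s=s_1H-Hs_2$. The map $s\mapsto T_s$ takes
$\cA$ onto $A_1\cT A_2$. Moreover, $sw\in\Gamma$ if and only if $T_sv=0$, and
$s^Tz\in\Gamma^\perp$ if and only if $T_s^Tu=0$. Thus $d(\cA)=d$. For $k_0$
suitable queries, the kernel of
\[
 \cB\longrightarrow(\cB\Gamma/\Gamma)^{k_0}\oplus
 (\cB^T\Gamma^\perp/\Gamma^\perp)^{k_0},\qquad
 s\longmapsto(sw^\ell,s^Tz^\ell)_\ell,
\]
consists exactly of the elements preserving $\Gamma$. Consequently
\begin{equation}\label{eq:balance}
 d(\cB)\le k_0\bigl(\delta(\cB)+\delta^*(\cB)\bigr).
\end{equation}

The algorithm maintains a subalgebra $\cB$ and an invertible matrix $h$ with
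$gh^{-1}\in\cB$. It starts from $\cB=\cA$ and $h=I$. Each round uses $4k_0$
fresh queries and has two halves.

First compute the linear space
\[
 X=\{\xi\in h^{-1}\cB:\xi w^\ell\in\Lambda\text{ for all }\ell\}=g^{-1}S,
 \qquad S=\{s\in\cB:sw^\ell\in\Gamma\text{ for all }\ell\}.
\]
Since $g^{-1}\in X$, a random element $\xi_0=g^{-1}s_0$ of $X$ is almost
surely invertible. The known space $\xi_0^{-1}X=s_0^{-1}S$ contains
$s_0^{-1}$. As an invertible matrix and its inverse are polynomials in each
other, this space generates the same algebra $\cB'$ as $S$. Replace
$(\cB,h)$ by $(\cB',\xi_0^{-1})$. The invariant is preserved, because
$g\xi_0=s_0\in\cB'$.

Next compute
\[
 Y=\{\eta\in\cB'h:\eta^Tz^\ell\in\Lambda^\perp\text{ for all }\ell\}=S^*g,
 \qquad S^*=\{s\in\cB':s^Tz^\ell\in\Gamma^\perp\text{ for all }\ell\}.
\]
A random $\eta_0\in Y$ is invertible, and $Y\eta_0^{-1}$ generates the same
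algebra $\cB''$ as $S^*$. The round ends with $(\cB'',\eta_0)$, which again
satisfies the invariant. Generated algebras are computed by closing a basis
under products, so a round takes polynomially many operations.

The $w^\ell$ are independent of $\cB$, and the $z^\ell$ are independent of
$\cB'$. Lemma~\ref{lem:saturation} therefore applies almost surely in both
halves. Since $S$ and $S^*$ contain all elements of $\cB$ and $\cB'$,
respectively, that preserve $\Gamma$, it gives
\[
 4k_0\,\delta(\cB')\le d(\cB),\qquad 4k_0\,\delta^*(\cB'')\le d(\cB').
\]
Monotonicity and \eqref{eq:balance} yield $d(\cB'')\le d(\cB)/2$. After
$\lfloor\log_2d\rfloor+1$ rounds we have $d(\cB)=0$. Then $gh^{-1}$ preserves
$\Gamma$, so $\Gamma=h\Lambda$, from which $H$ is read off.
\end{proof}

\section{Two barriers for a single query}\label{sec:barriers}

\subsection{Strong hardness}

As in the subset-sum reduction of \cite{ltl}, each variable is a six-cycle
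with two admissible branches. The new ingredient is a pair of rows for each
clause. The pair cancels in every column sum, but can be factored only if the
clause is satisfied.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
At the uniform query, a complete reply is equivalent to the row sums, column
sums and energy of $B$. Take a formula with $\nu$ variables and $c$ clauses,
each on three distinct variables.

Form a flower with one six-cycle per variable. In local indices a cycle has
the shared row $0$, private rows $1,2$ and private columns $0,1,2$. Its edges
are $(00,01,11,12,22,20)$. Columns $0$ and $1$ represent the variable and its
negation. Prescribe sums $-4,-4$ on the private rows, $1,1,-8$ on the columns,
and $2\nu$ on the shared row. For each clause add two rows, with sums $4$ and
$-4$. Join both to the three literal columns of the clause and to column $2$
of the first cycle.

Consider a target with these sums. The two rows of a clause have the same
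neighbors and opposite nonzero sums, so their factors are opposite. They
contribute zero to each column sum. The entries on each cycle must therefore
be
\[
 (1+t,\ 1-t,\ t,\ -4-t,\ -4+t,\ -t)
\]
for some $t$. The equation $B_{00}B_{11}B_{22}=B_{01}B_{12}B_{20}$ becomes
$2t(t^2-4)=0$. The root $t=0$ is impossible, because it gives $a_1b_1=0$ while
$a_1b_2$ and $a_0b_1$ are nonzero. Normalizing $a_0=1$, the other roots give
\[
 \begin{array}{c|c|c}
 t&(a_1,a_2)&(b_0,b_1,b_2)\\\hline
 2&(-2,-2/3)&(3,-1,3)\\
 -2&(-2/3,-2)&(-1,3,3)
 \end{array}
\]
Both branches have energy $58$. Call a literal true if its column factor
is~$3$.

If a clause has $\theta$ true literals, its four column factors sum to
$4\theta$. Its rows can meet their prescribed sums exactly when $\theta\ge1$,
and their factors are then $\pm1/\theta$. Thus the targets with the prescribed
sums correspond bijectively to satisfying assignments. The two rows of the
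clause have total energy $(16\theta+24)/\theta^2$, which is $40$, $14$ or $8$
for $\theta=1,2,3$.

Prescribing energy $58\nu+40c$ therefore selects the assignments with exactly
one true literal in each clause. Deciding whether one exists is NP-complete
\cite{schaefer}. Dividing both factor vectors by $4V$ makes their norms less
than one and rescales the sums and energy by known constants. All input
numerators and denominators remain polynomially bounded, so the hardness is
strong.

For a uniquely satisfiable formula, the sums determine one target. Its
unscaled energy is an integer between $58\nu+8c$ and $58\nu+40c$. Run the
assumed algorithm on each of these values, stop it at its time bound, and test
the assignment it returns. This finds the satisfying assignment in polynomial
time. Such an algorithm for uniquely satisfiable formulas implies
$\mathrm{NP}=\mathrm{RP}$ \cite{vv}. The standard parsimonious conversion to
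clauses on three distinct variables preserves uniqueness.
\end{proof}

\subsection{Arithmetic cost at a generic query}

We exhibit $2^\nu$ generic targets that share a gradient and depend rationally
on common parameters. A decoder must distinguish them through the energy
alone, which produces a univariate polynomial with many roots.

\begin{proof}[Proof of Theorem~\ref{thm:tau}]
The tree is finite, so one of its paths is followed, with correct output, on a
set of positive measure. Discard the tests on that path. What remains is a
straight-line program whose output equals $B$ as a rational function of
$(a,b,u,v)$, and none of whose divisors is identically zero. Put
$Z_{ij}=u_iv_jB_{ij}$. With $O(\nu)$ further operations, the program takes the
query, the row and column sums of $Z$, and $\cN$ as input, and outputs $Z$.

List the entries of $Z$ on one cycle in cyclic order as $z_1,\ldots,z_6$. They
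satisfy $z_1z_3z_5=z_2z_4z_6$, so generically
\[
 z=(z_1,z_2,z_3,z_4,\ z_2z_4h,\ z_1z_3h).
\]
Conversely, on a flower, any solutions of these equations with nonzero entries
come from a target. The program is therefore defined and correct whenever the
query and the tuples $(z_1,\ldots,z_4,h)$ of all cycles are algebraically
independent over $\mathbb Q$.

Introduce an indeterminate $t$ on each cycle, and put
$z'=z+t(1,-1,1,-1,1,-1)$. This change preserves all row and column sums. The
vector $z'$ satisfies the cycle equation exactly when
\begin{equation}\label{eq:pair}
 h=\frac{t(\alpha+\beta)}{\beta z_1z_3-\alpha z_2z_4},\qquad
 \alpha=(z_1+t)(z_3+t),\quad\beta=(z_2-t)(z_4-t).
\end{equation}
Define $h$ by \eqref{eq:pair}. Its numerator has degree three in $t$ and its
denominator has degree two, so $z_1,\ldots,z_4,h$ are algebraically
independent. The same holds for the five coordinates of $z'$, since the
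construction is symmetric under $(z,t)\mapsto(z',-t)$.

Let $\pi$ collect the $O(\nu)$ indeterminates consisting of the query and
$z_1,\ldots,z_4,t$ on each cycle. For $\epsilon\in\{0,1\}^\nu$, let
$Z_\epsilon$ use $z'$ on the cycles with $\epsilon_\ell=1$ and $z$ on the
others. Let $\cN_\epsilon\in\mathbb Q(\pi)$ be the energy of the corresponding
target. The program is defined and correct on each of these $2^\nu$ inputs.
The inputs differ only in their energies and the outputs are distinct, so the
$\cN_\epsilon$ are distinct. Each is a sum of $\nu$ cycle energies, chosen
from $2\nu$ rational functions of bounded complexity. Hence
$\cN_\epsilon=n_\epsilon/D$ with $n_\epsilon,D\in\mathbb Z[\pi]$ of degree
$O(\nu)$, where $D$ is independent of $\epsilon$ and is computed in $O(\nu)$
ring operations.

Run the program on the common row and column sums, with energy input $T/D$.
From its output for the first entry of the first cycle, subtract $z_1$. At
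$T=n_\epsilon$ the result is $\epsilon_1t$, where $t$ belongs to the first
cycle. Carry out this computation on numerator--denominator pairs, without
division. The denominators are nonzero at each $T=n_\epsilon$, because all
divisors are. The final numerator $F_1\in\mathbb Z[\pi,T]$ is thus computed in
$O(L+\nu)$ ring operations, and
\[
 F_1(\pi,n_\epsilon(\pi))=0\text{ in }\mathbb Z[\pi]
 \quad\Longleftrightarrow\quad\epsilon_1=0 .
\]

The polynomial
$F_1(\pi,n_{(1,\ldots,1)}(\pi))\prod_{\epsilon\ne\epsilon'}
(n_\epsilon-n_{\epsilon'})$
is nonzero and has degree $2^{O(L+\nu)}$. It is therefore nonzero at some
integer point $\pi_0$ whose coordinates have $O(L+\nu)$ bits. Building these
coordinates from $1$ takes $O(\nu(L+\nu))$ operations. The polynomial
$F(T)=F_1(\pi_0,T)$ is nonzero, has the stated complexity, and vanishes at the
$2^{\nu-1}$ distinct integers $n_\epsilon(\pi_0)$ with $\epsilon_1=0$.
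\end{proof}

\section{Conclusion}

Two random gradients reduce exact recovery of a fixed rank-one target to
linear algebra, whatever the mask. The row and column equations come from
orthogonal subspaces, and on a connected mask one of them always forces a new
coordinate ratio. With one gradient and the loss, feasibility is strongly
NP-hard at the uniform query, and generic arithmetic decoding is exponentially
costly under the $\tau$-conjecture. The latter bound does not cover algorithms
that compare or round numbers, so the bit complexity of one random complete
reply is not settled here. Conditioning under noise, and higher rank on masks
without block structure, are also left open.

\end{document}
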